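# Trees That Generate the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet diffusion trees were introduced as a generalization of the Dirichlet process, which was stated to arise from a divergence function with one infinite peak. I show that this equivalence fails for three data points, with a lower bound on the total variation error that is sharp for concentration parameters up to $\sqrt7-3/2$. I then ask which trees do generate the Dirichlet process. The trees considered branch in two stages, with all first-stage branches subdivided independently by a common rule. When this rule produces a bounded number of branches, I find all solutions, assuming nothing about the first stage. Apart from an integer scale factor, they form two infinite families and one exceptional tree, corresponding to the Lie algebras of types $A$, $B$, and $G_2$. An example built from Korteweg-de Vries solitons shows that the boundedness assumption cannot be removed.

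## 1 Introduction

In a mixture model based on the Dirichlet process (Ferguson 1973), different components have independent parameters. Neal (2001) introduced Dirichlet diffusion trees to allow hierarchical dependence instead. His Section 5.1 states that the Dirichlet process with concentration $\alpha$ is recovered when the divergence function is a peak of mass $\log(1+\alpha)$ at time zero. Were this so, one could spread the peak over an interval, and thereby arrange the clusters in a hierarchy without changing the prior for their sizes.

This turns out to be impossible, for every divergence function, and also for the non-binary trees of Knowles and Ghahramani (2011). The clusters of a Dirichlet process can, however, be formed in discrete stages. One classical way is to divide the probability into $k$ parts with a symmetric Dirichlet distribution, and then subdivide each part by a Dirichlet process with concentration $\alpha/k$. Pitman (2006, Chapter 5) treats such fragmentation identities in the two-parameter family. Another way is to extend the stick-breaking construction of Sethuraman (1994) by breaking off $\mathrm{Beta}(n,\alpha)$ fractions, each of which is then cut into at most $n$ pieces (see Favaro, Guglielmi, and Walker 2012; Hitczenko and Letac 2012).

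Finding all such constructions is analogous to finding the convolution factors of a Gaussian or Poisson distribution, as was done by Cramér and Raikov (see Linnik and Ostrovskii 1977). The main result of this paper is a complete answer when the second stage has a bounded number of branches. The first stage is arbitrary. In particular, it need not be of stick-breaking form, and neither stage is assumed to have a density. The answer includes an exceptional tree with at most six branches at the second stage.

Section 2 gives the lower bound and states the classification. The trees on the list are constructed in Section 3, and the list is shown to be complete in Section 4. Section 5 gives the example with unbounded branching, and Section 6 discusses what remains open.

## 2 Trees for the Dirichlet process

### 2.1 Divergence in continuous time

Let $\pi_2$ and $\pi_3$ be the probabilities that two and that three data points coincide. For a Dirichlet process with a continuous base measure,
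$$\pi_2=\frac1{1+\alpha},\qquad \pi_3=\frac{2}{(1+\alpha)(2+\alpha)}<\pi_2^{3/2}. \tag{1}$$
In a Dirichlet diffusion tree whose divergence function has total mass $A$, the second path follows the first throughout with probability $e^{-A}$, and the third follows both with probability $e^{-A/2}$. A peak of mass $\log(1+\alpha)$ therefore gives the right value for two points and the wrong value for three.

More generally, consider any diffusion tree in which, given the first path and any hyperparameters, each pair among the paths still following the first one separates at a common rate, $a(t)$. A split of three paths separates at least two of the three pairs, so such splits occur at rate at most $3a(t)/2$. By Jensen's inequality, the coincidence probabilities for the tree satisfy
$$\tilde\pi_3\ \ge\ E\,e^{-3A/2}\ \ge\ (E\,e^{-A})^{3/2}\ =\ \tilde\pi_2^{\,3/2}.$$
This inequality persists in limits, such as those giving infinite peaks.

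*For any such tree, the total variation distance between its distribution for three data points and that of the Dirichlet process is at least*
$$\frac{3\,(\pi_2-\pi_3^{2/3})}{\max(1,\ 2\pi_3^{-1/3}-2)}\ >\ 0. \tag{2}$$

To see this, consider the fraction of the three pairs that are tied, minus $\frac23\pi_3^{-1/3}$ if all are tied. Its expectation under the tree is at most $\max_x(x^{2/3}-\frac23\pi_3^{-1/3}x)=\frac13\pi_3^{2/3}$. Under the Dirichlet process its expectation is $\pi_2-\frac23\pi_3^{2/3}$. Dividing the difference by the range of the statistic gives (2).

When $\alpha\le\sqrt7-3/2$, the denominator is one. For Neal's Gaussian base measure, the bound is then attained by a peak of mass $-\frac23\log\pi_3$ at time zero. Its value at $\alpha=1$ is about $0.058$.

### 2.2 Generation of data points using two-stage trees

A *rule* is the distribution of a finite or countable collection of positive random masses that sum to one, with order ignored. The masses of a Dirichlet process follow the Poisson-Dirichlet rule, $\mathrm{PD}(\alpha)$.

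Given rules $P$ and $Q$, draw masses $P_i$ from $P$, and independently for each $i$ draw masses $Q^{(i)}_j$ from $Q$. A data point takes branch $i$ with probability $P_i$, and then sub-branch $j$ with probability $Q_j^{(i)}$. Write $P\otimes Q$ for the rule followed by the products $P_iQ^{(i)}_j$. The equation to be solved is
$$P\otimes Q=\mathrm{PD}(\alpha). \tag{3}$$
If the two stages occur at different times of a diffusion, a solution gives a mixture model with exactly the cluster sizes of a Dirichlet process, but with correlated component means.

Note that $Q$ determines $P$. The probability of a partition of the data under $P\otimes Q$ is a positive multiple of its probability under $P$, plus terms involving only coarser partitions.

### 2.3 The solutions with bounded branching

Let $R=\sum_\lambda r_\lambda\kappa_{\lambda_1}\cdots\kappa_{\lambda_l}$ be a polynomial with positive coefficients, where $\lambda$ ranges over partitions of the integer $n$. The *urn rule* for $R$ with parameter $\theta$ chooses $\lambda$ with probability proportional to $r_\lambda\theta^l\prod_i(\lambda_i-1)!$, and then draws $l$ masses from the $\mathrm{Dirichlet}(\lambda_1,\ldots,\lambda_l)$ distribution.

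For a partition $\pi$ of the set $\{1,\ldots,n\}$, let $\kappa_\pi=\prod_{B\in\pi}\kappa_{|B|}$. The polynomials of type $A$, for $n\ge1$, and of type $B$, for even $n\ge4$, are respectively
$$R=\sum_\pi\kappa_\pi,\qquad R=\frac{n+1}2\sum_\pi\kappa_\pi\int_0^1\prod_{B\in\pi}\big((1-x)^{|B|}+(-x)^{|B|}\big)\,dx. \tag{4}$$
These integrals are positive, since the number of odd blocks is even, and each contributes a factor with the sign of $1-2x$. The polynomial of type $G$, for $n=6$, is given by
$$\begin{aligned}54R={}&18\kappa_6+54\kappa_5\kappa_1+240\kappa_4\kappa_2+195\kappa_3^2+78\kappa_4\kappa_1^2+522\kappa_3\kappa_2\kappa_1\\&+148\kappa_2^3+66\kappa_3\kappa_1^3+201\kappa_2^2\kappa_1^2+30\kappa_2\kappa_1^4+\kappa_1^6.\end{aligned} \tag{5}$$

**Theorem.** *Let $\alpha>0$, and let $Q$ be a rule whose number of masses, $K$, is bounded. There is a rule $P$ satisfying (3) if and only if $Q$ is the urn rule for a polynomial of type $A$, $B$, or $G$, with parameter $\alpha/k$ for some positive integer $k$.*

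In the three cases, $K$ is distributed as a sum of independent Bernoulli variables with means $\alpha/(\alpha+km)$, where $m$ ranges over
$$\{0,\ldots,n-1\},\qquad \{0,\ldots,n\}\setminus\{n/2\},\qquad \{0,1,4,6,9,10\}. \tag{6}$$
For example, the only binary second stages are those that make a uniformly distributed cut with probability $\alpha/(\alpha+k)$, and otherwise do nothing.

## 3 Construction of the examples

Since $\mathrm{PD}(\alpha)=\mathrm{Dirichlet}(\alpha/k,\ldots,\alpha/k)\otimes\mathrm{PD}(\alpha/k)$, it suffices to construct $P$ when $k=1$.

### 3.1 Stick-breaking driven by a Markov chain

For a bounded random variable $X\ge0$, write $Q[X]=\sum_jQ_jX_j$, where the $X_j$ are independent copies of $X$. Then $(P\otimes Q)[X]$ is distributed as $P[Q[X]]$. The moments of $Q[X]$, as $X$ varies, determine the partition probabilities of $Q$, and hence $Q$ itself.

Let $\langle X\rangle_\rho=E(t+X)^{-\rho}$ for $t>0$, and let $D=-d/dt$. This transform determines the distribution of $X$, and satisfies $D\langle X\rangle_\rho=\rho\langle X\rangle_{\rho+1}$. If independent variables $Z_i$ are averaged with independent $\mathrm{Dirichlet}(\rho_1,\ldots,\rho_l)$ weights, the average has transform $\prod_i\langle Z_i\rangle_{\rho_i}$ at exponent $\sum_i\rho_i$ (Hitczenko and Letac 2012, Theorem 2.1). Also (Cifarelli and Regazzini 1990),
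$$g(t):=\langle\mathrm{PD}(\alpha)[X]\rangle_\alpha=\exp(-\alpha E\log(t+X)).$$
Put $\kappa_i=D^i\log g=\alpha\,(i-1)!\,\langle X\rangle_i$. If $Q$ is the urn rule for $R$ with parameter $\alpha$, and $H=Q[X]$, it follows that $\langle H\rangle_n=R(\kappa)/R_0$, where $R_0$ is the value of $R$ at $\kappa_i=\alpha\,(i-1)!$.

Now take a finite set of states, $a$, with integer levels $\ell_a\ge0$, and with a single state, $0$, at level zero. Let $M$ and $N$ be non-negative matrices with $M+N$ irreducible. Suppose that $M_{ab}>0$ only if $\ell_b=\ell_a+1$, and that $N_{ab}>0$ only if $\ell_b=\ell_a+1-n$. The Perron eigenvalue of $M+uN-\mathrm{diag}(\ell)$ goes continuously from $0$ to $\infty$ as $u$ does. Choose $u$ so that it equals $\alpha$, and let $e$ be the positive eigenvector with $e_0=1$.

Start with a stick of length one. From state $a$, make one of the following moves:

- With probability $M_{ab}e_b/((\alpha+\ell_a)e_a)$, go to $b$.
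- With probability $uN_{ab}e_b/((\alpha+\ell_a)e_a)$, go to $b$ and break off a $\mathrm{Beta}(n,\alpha+\ell_b)$ fraction of what remains.

The number of moves between breaks is bounded, so the pieces sum to one. Let $P^a$ be the rule obtained when starting from $a$. Put $v_a=e_a\langle P^a[H]\rangle_{\alpha+\ell_a}$ and $U=u\langle H\rangle_n$. Conditioning on the first move gives
$$Dv=(M+UN)\,v. \tag{7}$$

Suppose we can deduce that $U=R(\tilde\kappa)$, where $\tilde\kappa_i=D^i\log v_0$. Taking $X=0$ then shows that $u=R_0$, so for all $X$ we have $R(\tilde\kappa)=R(\kappa)$. For large $t$, $\log(v_0/g)$ is a power series in $1/t$ with no constant term. If its first non-zero term were $ct^{-d}$, then $R(\tilde\kappa)-R(\kappa)$ would begin with a positive multiple of $ct^{-n-d}$, because $R$ has positive coefficients. Hence $v_0=g$, and $P=P^0$ solves (3).

It remains to choose $M$ and $N$. Below, $m_i=D^iv_0/v_0$, which is the sum of $\tilde\kappa_\pi$ over partitions of $\{1,\ldots,i\}$.

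### 3.2 Types A and B

For type $A$, use states $0,\ldots,n-1$, with $Dv_i=v_{i+1}$ for $i<n-1$ and $Dv_{n-1}=Uv_0$. Then $U=m_n$, as required. This is the known construction with $\mathrm{Beta}(n,\alpha)$ sticks.

For type $B$, use states $0,\ldots,n$, with
$$Dv_i=v_{i+1}\quad(i<n-1),\qquad Dv_{n-1}=v_n+Uv_0,\qquad Dv_n=Uv_1. \tag{8}$$
Since $n$ is even,
$$D(Uv_0^2)=v_0D^{n+1}v_0=\tfrac12D\sum_{i=0}^n(-1)^iD^iv_0\,D^{n-i}v_0.$$
All terms vanish as $t\to\infty$, so $U=\frac12\sum_i(-1)^im_im_{n-i}$. Write $m_im_{n-i}$ as an average over subsets of $\{1,\ldots,n\}$ of size $i$, and use $\binom ni^{-1}=(n+1)\int_0^1x^i(1-x)^{n-i}dx$. This gives the second polynomial in (4).

Setting $X=0$ shows that $R_0$ is $(\alpha)_n$ for type $A$ and $(\alpha)_{n+1}/(2\alpha+n)$ for type $B$, where $(\alpha)_n$ is the rising factorial. This accounts for the first two sets in (6).

### 3.3 Type G

Use fourteen states, whose components of $v$ are written $p_0,\ldots,p_{10},q_4,q_5,q_6$, the subscript being the level. Let (7) be
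$$\begin{array}{lll}
Dp_0=p_1,&Dp_1=3p_2,&Dp_2=p_3,\\
Dp_3=p_4+q_4,&Dp_4=p_5+3q_5,&Dq_4=2q_5,\\
Dp_5=\tfrac12p_6+Up_0,&Dq_5=\tfrac12p_6+q_6,&Dp_6=3p_7+Up_1,\\
Dq_6=p_7,&Dp_7=p_8+Up_2,&Dp_8=p_9+Up_3,\\
Dp_9=p_{10}+Up_4,\quad&Dp_{10}=2Up_5.
\end{array} \tag{9}$$
To see where this comes from, take (8) with $n=6$ and with $-U$ in place of $U$. The minors $[ij]=y_iy'_j-y_jy'_i$ of two solutions, $y$ and $y'$, obey a linear system of dimension 21. Differentiation shows that (9) is its restriction to the following invariant subspace:
$$\begin{gathered}
[01]=p_0,\quad[02]=p_1,\quad[12]=\tfrac12[03]=p_2,\quad[13]=[04]=p_3,\quad[14]=p_4,\\
[23]=[05]=q_4,\quad[15]=q_5+p_5,\quad[06]=q_5-p_5,\quad[24]=2q_5,\quad[25]=p_6,\\
[16]=\tfrac12[34]=q_6,\quad[26]=\tfrac12[35]=p_7,\quad[36]=[45]=p_8,\quad[46]=p_9,\quad[56]=p_{10}.
\end{gathered}$$

Call a vector *decomposable* if it consists of the minors of two vectors. Such vectors form a closed cone, which is preserved by any flow induced by a linear flow on $y$. The flow generated by $M+uN-\mathrm{diag}(\ell)$ is of this kind, since $[ij]$ has level $i+j-1$. Started at the unit vector for $p_0$, it converges in direction to $e$. So $e$ is decomposable, as is $(e_a\tau^{-\alpha-\ell_a})_a$ for every $\tau>0$.

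As $\tau\to\infty$, the ratio of $v_a(\tau)$ to $e_a\tau^{-\alpha-\ell_a}$ tends to one. The flow (9), run from $\tau$ down to $t$, preserves both decomposability and componentwise inequalities. Hence $v(t)$ is decomposable, and so satisfies $[01][ij]=[0i][1j]-[0j][1i]$.

After all components are divided by $p_0$, these relations give
$$q_4=p_1p_3-2p_2^2,\quad 2q_5=p_1p_4-p_2p_3,\quad p_6=p_1(p_5+q_5)-p_2q_4,\quad 2q_6=2p_2p_4-p_3^2,$$
while (9) gives
$$m_1=p_1,\quad m_2=3p_2,\quad m_3=3p_3,\quad m_4=3(p_4+q_4),\quad m_5=3(p_5+5q_5),\quad m_6=3(U+3p_6+5q_6).$$
Eliminating the $p_i$ and $q_i$ in order of level yields
$$54U=18m_6-54m_1m_5-30m_2m_4+15m_3^2+108m_1^2m_4+12m_1m_2m_3-32m_2^3-108m_1^3m_3+72m_1^2m_2^2.$$
Expanding the $m_i$ in the $\tilde\kappa_i$ gives (5). Substituting $\kappa_i=\alpha\,(i-1)!$ there gives
$$54R_0=\alpha(\alpha+1)(\alpha+4)(\alpha+6)(\alpha+9)(\alpha+10),$$
which accounts for the third set in (6).

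The three linear systems have the form of those attached by Frenkel and Gross (2009) to the standard representations of $\mathfrak{sl}_n$ and $\mathfrak{so}_{n+1}$ and the adjoint representation of $G_2$. This explains the names, though no Lie theory is needed in the proofs.

## 4 Proof of completeness

Suppose that (3) holds, and let $n$ be the largest value that $K$ takes with positive probability. The case $n=1$ is trivial, so assume $n\ge2$.

As in the theorems of Cramér and Raikov, positivity will force a generating function to be entire. I then examine this function where a linearized equation degenerates, in the manner of the Painlevé test (Ablowitz, Ramani, and Segur 1980). This attaches an integer to each chord of a regular $n$-gon. Only three patterns of integers are possible, and the pattern determines $Q$.

### 4.1 Preliminaries

Let $Y_i=SP_i$, where $S$ is an independent $\mathrm{Gamma}(\alpha)$ variable. By (3), the points $Y_iQ_j^{(i)}$ form a Poisson process with intensity $\alpha e^{-x}dx/x$. Define
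$$Tf(s)=E\prod_{j=1}^K\frac{f(sQ_j)}\alpha,\qquad \Phi(w)=E\,(w/\alpha)^K.$$
Conditioning on the $Y_i$ gives, for $t>0$,
$$E\prod_iTf(Y_i/t)=\exp\int_0^\infty(f(x)-\alpha)\,e^{-tx}\,\frac{dx}x. \tag{10}$$
This holds when $f\ge\alpha$. It also holds coefficient by coefficient for the formal series used below, since the Poisson moments involved are finite.

*For every $w>0$, the rule $Q^w$ obtained by reweighting $Q$ by $(w/\alpha)^K/\Phi(w)$ is the second stage of a tree generating $\mathrm{PD}(w)$.*

To show this, reweight the whole construction by a factor $w/\alpha$ for each Poisson point exceeding $\delta$. The intensity above $\delta$ becomes $we^{-x}dx/x$. Given the $Y_i$, the subdivisions remain independent, and the rule used for $Y_i$ tends to $Q^w$ in total variation as $\delta/Y_i\to0$.

Now sample finitely many data points from the normalized masses, and let $\delta\to0$. Their final partition converges in distribution to that for $\mathrm{PD}(w)$. The sizes of the Poisson points they select, and hence of the $Y_i$ they select, stay away from zero in probability. Along a subsequence, the first-stage partitions converge for all sample sizes, to an exchangeable partition whose subdivision by $Q^w$ is the $\mathrm{PD}(w)$ partition. This limit has no singletons, so by Kingman's representation (Pitman 2006, Chapter 2) it comes from a rule, as claimed.

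In particular, $Q^w$ keeps two data points together with probability at least $1/(1+w)$. As $w\to0$, $Q^w$ tends to $Q$ conditioned on the least value of $K$, so this value is one. Thus $c:=\Pr(K=1)/\alpha$ is positive. For $\varphi\ge0$ we have $T(\alpha+\varphi)\ge1+c\varphi$, and (10) gives
$$E\prod_i\big(1+c\,\varphi(Y_i/t)\big)\le\exp\int_0^\infty\varphi(x)\,e^{-tx}\,\frac{dx}x. \tag{11}$$

For exponents $\mu_i$ with positive real parts and sum $\mu$, let
$$\Psi_r(w;\mu_1,\ldots,\mu_r)=\frac{\Gamma(\mu)}{\alpha^r\prod_i\Gamma(\mu_i)}\ E\Big[(w/\alpha)^{K-r}\sum_{j_1,\ldots,j_r\text{ distinct}}\ \prod_iQ_{j_i}^{\mu_i}\Big].$$
This is a polynomial in $w$ of degree at most $n-r$. Write $\Psi(w,\gamma)$ for $\Psi_1(w;\gamma)$. Then
$$\Psi(w,0)=\Phi'(w),\qquad\Psi(w,1)=\Phi(w)/w,\qquad\Psi(0,\gamma)=c. \tag{12}$$
Also, $\Psi(w,\gamma)\to c$ as $\operatorname{Re}\gamma\to\infty$, locally uniformly in $w$.

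The $\Psi_r$ are bounded over real exponents with $\mu\ge1$, locally uniformly in $w$. Indeed, for $\mathrm{PD}(\alpha)$ the sum over distinct indices has expectation $\alpha^r\Gamma(\alpha)\prod_i\Gamma(\mu_i)/\Gamma(\alpha+\mu)$. This is at least $E\sum_iP_i^\mu$ times the corresponding expectation for $Q$. Moreover, $E\sum_iP_i^\mu\ge\alpha\Gamma(\alpha)\Gamma(\mu)/\Gamma(\alpha+\mu)$, since subdivision decreases a sum of $\mu$th powers.

### 4.2 An entire generating function

Take finitely many variables, $z_i$, with exponents $\gamma_i>0$. For a multi-index $\nu$, write $|\nu|=\sum_i\nu_i\gamma_i$. For a complex "base" $w$, consider the formal series
$$f(x)=w+\sum_{\nu\ne0}c_\nu z^\nu\frac{x^{|\nu|}}{\Gamma(|\nu|)},\qquad G(z)=\exp\sum_{\nu\neq0}c_\nu z^\nu=\sum_\nu G_\nu z^\nu.$$
Then $Tf(s)=\Phi(w)+\sum_{\nu\ne0}b_\nu z^\nu s^{|\nu|}/\Gamma(|\nu|)$, where
$$b_\nu=\Psi(w,|\nu|)\,c_\nu+\sum_{r=2}^n\frac1{r!}\sum_{\nu^1+\cdots+\nu^r=\nu}\Psi_r(w;|\nu^1|,\ldots,|\nu^r|)\,c_{\nu^1}\cdots c_{\nu^r}. \tag{13}$$

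*If only finitely many $b_\nu$ are non-zero, then $G$ is entire.*

For $w=\alpha$, (10) with $t=1$ says that $G=E\prod_iTf(Y_i)$, and (11) shows that this series converges absolutely for all $z$. The same holds for any $w>0$, on replacing $Q$ and $\alpha$ by $Q^w$ and $w$, which only divides $T$ by $\Phi(w)$.

For a complex base $w_0$, choose $L$ so that $b_\nu=0$ and $\Psi(w_0,|\nu|)\ne0$ when $|\nu|>L$. Let $w$ vary, keeping $c_\nu$ fixed for $|\nu|\le L$, and defining the other $c_\nu(w)$ by $b_\nu=0$. These are holomorphic away from the zeros of the $\Psi(\cdot,|\nu|)$ with $|\nu|>L$. Those zeros form a closed discrete set that avoids $w_0$ and the positive axis.

On a compact subset of the complement, (13) shows that $C(z)=\sum|c_\nu(w)|z^\nu$ is majorized by a fixed polynomial without constant term plus a fixed multiple of $C^2+\cdots+C^n$. By the implicit function theorem, $C$ is therefore bounded on a fixed polydisc. So the subharmonic functions $|\nu|^{-1}\log|G_\nu(w)|$ are locally uniformly bounded above. As $|\nu|\to\infty$, they tend to $-\infty$ on the positive axis. A segment of that axis has positive harmonic measure from $w_0$ in a suitable relatively compact subdomain, so by Fatou's lemma they tend to $-\infty$ at $w_0$ as well. This proves the claim.

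### 4.3 The zeros of Φ

*The zeros of $\Phi$ are simple and are non-positive integers, and $\Psi$ is a rational function of $w$ and $\gamma$.*

Since the $Q_j$ sum to one, $T(e^{-ax}f)=e^{-as}Tf$. Suppose $\Phi(-m)=0$, and give the variable $a$ exponent one. Then $f=-me^{-ax}$ has $Tf=0$ and $G=(1+a)^m$. By Section 4.2, $m$ is a non-negative integer.

Choose $\mu\ge m+1$ so that $|\Psi(-m,\gamma)|\ge c/2$ for $\operatorname{Re}\gamma\ge\mu$. Using (13), solve $T\tilde f=zs^\mu e^{as}$ with $\tilde f=-m$ at $z=0$. Then $f=e^{-ax}\tilde f$ has $Tf=zs^\mu$. The coefficient of $z$ in its $G$ is
$$(1+a)^m\sum_{l\ge0}\frac{a^l\,\Gamma(\mu+l)}{l!\,\Psi(-m,\mu+l)}\,(1+a)^{-\mu-l}.$$
Being entire, this equals $\sum_{i\ge0}h_i(1+a)^i$ with $|h_i|^{1/i}\to0$. Comparing powers of $a/(1+a)$ shows that for $\gamma=\mu,\mu+1,\ldots$,
$$\frac{(\gamma-1)\cdots(\gamma-m)}{\Psi(-m,\gamma)}=\sum_{i\ge0}h_i\frac{(\gamma-m)_i}{\Gamma(i+\mu-m)}. \tag{14}$$

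The right side is entire, and is $O((1-\epsilon)^{-|\gamma|})$ for every $\epsilon>0$, so it has exponential type zero. By Carlson's theorem, (14) holds whenever $\operatorname{Re}\gamma\ge\mu$. An entire function of exponential type zero that grows polynomially on a line is a polynomial (see Boas 1954 for both facts). So $\Psi(-m,\gamma)$ is $(\gamma-1)\cdots(\gamma-m)$ divided by a polynomial. Letting $\gamma\to0$ shows that $\Phi'(-m)\ne0$. Interpolation in $w$ at the $n$ zeros of $\Phi$ now shows that $\Psi$ is rational.

In particular, $E\sum_jQ_j^\gamma$ continues analytically past $\gamma=0$. The Laplace transform of a positive measure is singular at its abscissa of convergence, so this expectation is finite for some negative $\gamma$. Hence, for some $\epsilon>0$,
$$\Pr(\min_jQ_j\le\delta)=O(\delta^\epsilon). \tag{15}$$

### 4.4 Polynomial dependence on a free parameter

From now on, $a=z_0$ has exponent $\gamma$, and $z_1,\ldots,z_r$ have exponents $\mu_1,\ldots,\mu_r$. Consider the equation
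$$Tf(s)=\Phi(w)+\sum_{i=1}^rz_i\,s^{\mu_i}/\Gamma(\mu_i), \tag{16}$$
whose right side does not involve $a$.

*For any formal solution of (16), $G$ is a polynomial in $a$.*

The plan is to alter $f$ near zero so that (10) applies. Let $f_0$ equal $\alpha$ on $(0,1]$ and $w$ on $(1,\infty)$. I construct $f^*=f_0+\sum_{\nu\ne0}z^\nu f_\nu$ with two properties:

- Each $f_\nu$ with $\nu\neq0$ vanishes on $(0,1]$, and equals $c_\nu x^{|\nu|}/\Gamma(|\nu|)+O(x^\beta)$ on $(1,\infty)$, for some $0<\beta<|\nu|$.
- The series $Tf^*$ is a polynomial in all the variables, and its non-constant coefficients agree with those of (16) for large $s$.

Proceed by induction on $|\nu|$, writing $f_\nu=c_\nu x^{|\nu|}/\Gamma(|\nu|)+v(x)$ for $x>1$. The coefficient of $z^\nu$ in $Tf^*-Tf$ is $\mathcal Lv+\eta$, where $\mathcal L$ is the derivative of $T$ at $f_0$. By (15) and the induction hypothesis, $\eta(s)=O(s^\beta)$ on $(1,\infty)$ for some $\beta<|\nu|$. We may take $\beta>\max(0,|\nu|-1)$, with no zero of $\Psi(w,\cdot)$ having real part $\beta$. Use the norm $\sup|v(x)|/x^\beta$.

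For large $\beta$, the operator $\mathcal L$ is close to $c$ times the identity. So for all but finitely many $\nu$, we can solve $\mathcal Lv=-\eta$ on all of $(1,\infty)$.

For the remaining $\nu$, let $\mathcal L_w$ be the derivative of $T$ at the constant $w$. After weighting by $x^{-\beta}$, it is convolution in $\log x$ with a finite measure whose transform is $\Psi(w,\beta+iy)$. This is rational in $y$, never zero, and tends to $c$, so $\mathcal L_w$ has a bounded inverse on $(0,\infty)$. Given a function supported on $(s_0,\infty)$, apply this inverse, set the result to zero on $(0,1]$, and apply $\mathcal L$. By (15), this recovers the function on $(s_0,\infty)$, with an error operator of norm $O(s_0^{-\epsilon})$. For large $s_0$, a Neumann series therefore solves $\mathcal Lv=-\eta$ on $(s_0,\infty)$. This completes the construction.

Now apply (10) to $f^*$, and let $t\to0$. If $G_\nu\ne0$, the coefficient of $z^\nu$ on the right has exact order $t^{\alpha-\operatorname{Re}w-|\nu|}$. On the polydisc $|a|\le1$, $|z_i|\le t^{\mu_i}$, the function $Tf^*$ equals one for $s\le1$, and is bounded by a constant times $1+\sum_i(ts)^{\mu_i}$ for $s>1$. By (11), the left side of (10) is $O(t^{-C})$ on this polydisc, for a fixed $C$. Cauchy's estimate bounds its coefficient of $z^\nu$ by $O(t^{-C-|\nu|+\nu_0\gamma})$. Hence $G_\nu=0$ whenever $\nu_0\gamma>C+\alpha-\operatorname{Re}w$, which proves the claim.

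### 4.5 The zeros of Ψ

By Section 4.3, $\Phi'$ has $n-1$ simple zeros. By (12), each extends to an analytic branch, $w=w(\gamma)$, of zeros of $\Psi(\cdot,\gamma)$ for small $\gamma$. No branch is constant, since $\Psi(w,\gamma)\to c$ as $\gamma\to\infty$. Consequently, $\Psi(w(\gamma),l\gamma)$ does not vanish identically for any integer $l\ge2$, as this would force $w(\gamma)=w(l\gamma)$ for small $\gamma$.

Fix a branch. For almost all small $\gamma>0$, and almost all $\mu_i>0$, equation (16) then has a unique formal solution in which the coefficient of $a$ in $\log G$ is one. In the rest of Section 4, $z$ will denote $(z_1,\ldots,z_r)$. Write $G(a,z)$ for this solution, and put $p(a)=G(a,0)$. The coefficients of $p$ are meromorphic in $\gamma$, and $p$ is a polynomial for uncountably many $\gamma$. So outside a countable set of $\gamma$, it has a fixed degree $j\ge1$, with leading coefficient $p_j$.

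Let $w'=w+j\gamma$, and let $G^w(z)$ denote the generating function for the solution of (16) with base $w$ that does not involve $a$. I claim that for $\gamma<1/j$,
$$\Phi(w')=\Phi(w),\qquad G(a,z)=G^w(z)+\cdots+p_j\,a^j\,G^{w'}(z), \tag{17}$$
where the omitted terms have degrees $1,\ldots,j-1$ in $a$.

Since $j\gamma<1$, we can choose $a\ne0$ so that $p(at^{-\gamma})\ne0$ for $|\arg t|\le3\pi/4$. Let $\rho_\nu(a)$ be the coefficient of $z^\nu$ in $\log G$. Then $\rho_0=\log p$, and the other $\rho_\nu$ are rational, with poles only at zeros of $p$. The coefficient of $z^\nu$ in $f-w$ is an everywhere convergent series, which by Hankel's formula for $1/\Gamma$ equals
$$\frac1{2\pi i}\int e^t\,(x/t)^{|\nu|}\,\rho_\nu\big(a(x/t)^\gamma\big)\,dt.$$
Here the contour follows the rays $\arg t=\pm3\pi/4$ and passes to the right of zero.

For $\nu=0$, this integral tends to $j\gamma$ as $x\to\infty$. Letting $s\to\infty$ in (16) gives $\Phi(w')=\Phi(w)$.

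Next, suppose that some $\rho_\nu$ with $\nu\ne0$ has degree $d>0$ at infinity, and take $\nu$ minimal. The integral then grows like a non-zero multiple of $x^{|\nu|+d\gamma}$. By dominated convergence, (16) forces $\Psi(w',|\nu|+d\gamma)=0$, which is false for almost all $\mu_i$. So every $\rho_\nu(\infty)$ with $\nu\neq0$ is finite, and the integral is $(\rho_\nu(\infty)+o(1))\,x^{|\nu|}/\Gamma(|\nu|)$. Letting $s\to\infty$ again shows that the numbers $\rho_\nu(\infty)$ solve (16) with base $w'$. This proves (17).

Now factor $(\Phi(y)-\Phi(x))/(y-x)$ into irreducible polynomials, $C(x,y)$. The leading form of each is a product of factors $y-\zeta x$, with $\zeta^n=1$ and $\zeta\ne1$. Hence $C(x,x)$ has the same degree as $C$, and the zeros of $\Phi'$ are shared out among the factors. Each curve $C=0$ is symmetric in $x$ and $y$, since this exchange permutes the curves and fixes their points on the diagonal.

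By (17) and the rationality of $\Psi$, a branch starting at a zero of $C(x,x)$ makes $C(w,w+j\gamma)$ a factor of $\Psi$. This factor contains all the branches starting at zeros of $C(x,x)$. They all have the same $j$, since near each such point $C=0$ is a graph over $x$. Comparing degrees in $w$ gives
$$\Psi(w,\gamma)=\chi(\gamma)\prod_{w'}\big(w-w'+j(w,w')\,\gamma\big). \tag{18}$$
Here $\chi$ is rational, $w'$ ranges over the other $n-1$ roots of $\Phi(w')=\Phi(w)$, and the positive integer $j(w,w')$ depends only on the curve containing $(w,w')$.

For large $w$, these roots are asymptotic to $\zeta w$. We thus obtain a positive integer, $j(u,v)$, for each pair of distinct $n$th roots of unity. It is symmetric and invariant under rotation. Write $j_d$ for its value on vertices $d$ steps apart.

### 4.6 The possible patterns

Take $r=1$ in (17). The coefficient of $a^jz_1$ in $G$ is $p_j/\Psi(w',\mu_1)$. When this coefficient is computed from (13), the only denominators involving $\mu_1$ are $\Psi(w,\mu_1+l\gamma)$, for $0\le l\le j$. The equality of the two expressions continues analytically to $\operatorname{Re}\mu_1>0$, and along every branch over $\operatorname{Re}\gamma>0$. So at a generic point of any branch, each zero $\mu_1$ of $\Psi(w',\cdot)$ with positive real part satisfies $\Psi(w,\mu_1+l\gamma)=0$ for some such $l$.

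Let $u,v,x$ be distinct $n$th roots of unity. They are not collinear, so $\omega$ can tend to infinity along a ray on which $(v-u)\omega$ and $(x-v)\omega$ have positive real parts. Apply the last conclusion, with (18), to roots asymptotic to $u\omega$, $v\omega$, and $x\omega$. We find a vertex $y\ne u$ and an integer $l\ge0$ with
$$\frac{x-v}{j(v,x)}+l\,\frac{v-u}{j(u,v)}=\frac{y-u}{j(u,y)}. \tag{19}$$
Relations of this form also occur among the weights of a torus action (Guillemin and Zara 2001).

By (19), $x$ and $y$ lie on the same side of the chord $uv$, at heights in the ratio $j(v,x):j(u,y)$. If $y=x$, then $j(v,x)=j(u,x)$, and this number divides $j(u,v)$. Otherwise (19) is an affine relation among four points of a circle, so all four coefficients are non-zero.

Mann (1965) showed that in a rational relation among $q$ roots of unity with no vanishing proper subsum, the ratios of the roots have order dividing the product of the primes up to $q$. So when $y\ne x$, the four points either form a rectangle or lie on a regular hexagon.

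Let $k=j_1$, and number the vertices $0,\ldots,n-1$. If $n\le3$, all $j_d$ equal $k$.

Suppose $n\ge4$ and $n\ne6$, so that adjacent vertices lie on no regular hexagon. Taking $(u,v,x)$ to be the vertices $(0,1,d)$, with $2\le d<n/2$, forces $y=x$. So $j_d=k$ for all $d<n/2$. For even $n$, the vertices $(0,n/2,1)$ also force $y=x$, so $k$ divides $j_{n/2}$. The vertices $(0,1,n/2+1)$ give either $j_{n/2}=k$, or a rectangle with $l=2k/j_{n/2}$. Hence $j_{n/2}$ is $k$ or $2k$.

For $n=6$, checking the possible $y$ in (19) gives the following conditions:

| Vertices $(u,v,x)$ | Consequence |
|---|---|
| $(0,2,1)$ | $k$ divides $j_2$ |
| $(0,1,2)$ | $j_2=k$ or $j_3=2k$ |
| $(0,1,5)$, when $j_2\ne k$ | $j_2$ divides $3k$ |
| $(0,1,4)$, when $j_2=k$ | $j_3$ divides $2k$ |
| $(0,3,2)$, when $j_2=k$ | $k$ divides $j_3$ |

Only three kinds of pattern remain:

- All $j_d$ equal $k$.
- $n\ge4$ is even, $j_{n/2}=2k$, and all other $j_d$ equal $k$.
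- $n=6$ and $(j_1,j_2,j_3)=(k,3k,2k)$.

The pattern determines $\Phi$ and $\Psi$. To see this, compare (18) at $\gamma=0$ and $\gamma=1$, using (12), to get
$$\prod_{w'}\Big(1+\frac{j(w,w')}{w-w'}\Big)=\frac{n\,\Phi(w)}{w\,\Phi'(w)}. \tag{20}$$
Suppose two monic solutions with the same pattern first differ by $\delta w^{n-d}$. As $w\to\infty$, their roots $w'$ differ by $O(w^{1-d})$, so the left sides of (20) differ by $O(w^{-d-1})$. The right sides differ by $(d/n)\,\delta w^{-d}+O(w^{-d-1})$. Hence $\delta=0$. The conditions $\Phi(\alpha)=1$ and $\Psi(0,\gamma)=\Phi'(0)$ then fix $\Phi$ and $\chi$.

Each pattern also occurs among the examples of Section 3. The $1/w$ term of (20) shows that $\sum_{d=1}^{n-1}j_d$ is minus twice the mean of the zeros of $\Phi$. By (6), this sum is $n-1$, $n$, and $10$ for types $A$, $B$, and $G$ with parameter $\alpha$. Using parameter $\alpha/k$ replaces $Tf$ by a multiple of $T(f/k)$, and so multiplies the pattern by $k$. Types $A$ and $B$ therefore give the first two kinds of pattern. Type $G$ gives the third, since the only other pattern with $n=6$ and sum $10$ is that of type $A$ with $k=2$, which has a different $\Phi$.

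So there is a rule $\tilde Q$ on the list with the same $\Phi$, $\Psi$, and pattern as $Q$. In particular, $k$ is the least positive $m$ with $\Phi(-m)=0$.

### 4.7 The pattern determines the rule

Consider a branch in Section 4.5 with $j=k$. I first show that $G(\cdot,z)$ is the $k$th power of a linear function when $z$ is small.

Let $a_0$ be a zero of $p$, and put $W(t)=G(at^{-\gamma},z_1t^{-\mu_1},\ldots,z_rt^{-\mu_r})$. Choose $0<\sigma<1$ so that $p(a_0t^{-\gamma})$ has no zero with real part $\sigma$. For $(a,z)$ near $(a_0,0)$, Rouché's theorem shows that $W$ has between one and $k$ zeros in $\operatorname{Re}t>\sigma$, counted with multiplicity. Multiplying $a$ by $e^{i\gamma\theta}$ and each $z_l$ by $e^{i\mu_l\theta}$ rotates these zeros. After a small rotation, we may therefore assume that only one, $t_0$, has greatest real part. Let $m$ be its multiplicity.

The series for $f$ converges everywhere, and the Laplace transform of $f-w$ is $-W'/W$, which is $O(|t|^{-1-\epsilon})$ at infinity. Shifting the inversion contour past $t_0$ gives $e^{-t_0x}f(x)\to-m$. Consequently $e^{-t_0s}Tf(s)\to\Phi(-m)$. Since $Tf$ grows only polynomially, $\Phi(-m)=0$, and so $m=k$.

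Thus near $t=1$, $W$ is a non-vanishing function times $(t-t_0(a,z))^k$, with $t_0$ holomorphic. Setting $t=1$ shows that the polynomial $G(\cdot,z)$, of degree $k$, has a zero of multiplicity $k$. Together with (17) and $p'(0)=1$, this gives
$$\frac{\partial}{\partial a}\log G(a,z)\Big|_{a=0}=\big(G^{w'}(z)/G^w(z)\big)^{1/k}. \tag{21}$$

Now suppose, for some $r\ge2$, that $Q$ and $\tilde Q$ have the same $\Psi_1,\ldots,\Psi_{r-1}$. Use the variables $a,z_1,\ldots,z_{r-1}$. By (13), the two rules give the same coefficients of total degree less than $r$ in $\log G$, $\log G^w$, and $\log G^{w'}$. By (21), they also give the same coefficient of $az_1\cdots z_{r-1}$ in $\log G$. Equation (13) for this monomial then shows that they have the same value of $\Psi_r(w(\gamma);\gamma,\mu_1,\ldots,\mu_{r-1})$.

Let $\Delta(w)$ be the difference between the two versions of $\Psi_r(w;\gamma_1,\ldots,\gamma_r)$, for small generic $\gamma_i$. Any of the $\gamma_i$ can play the role of $\gamma$. The number of branches with $j=k$ is $n-1$, $n-2$, or $2$ for the three kinds of pattern. So $\Delta$ has at least $r(n-1)$, $r(n-2)$, or $2r$ distinct non-zero roots, while its degree is at most $n-r$.

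Hence $\Delta=0$, except possibly for type $G$ with $r=2$, where one more root is needed. In that case $\Delta(0)=0$ as well. Indeed, $\Psi_2$ at $w=0$ depends only on the distribution of $Q$ on the event $K=2$, which is determined by the coefficient of $w$ in $\Psi$.

By induction and analytic continuation, all the $\Psi_r$ agree. Their values at $w=\alpha$ and integer exponents give the partition probabilities. Therefore $Q=\tilde Q$, and the theorem is proved.

## 5 Unbounded branching and its relationship to solitons

Define a rule by cutting the unit interval at points $0=u_0<u_1<\cdots<u_K=1$. Let the joint density of $K\ge1$ and the interior cut points be proportional to
$$(2\alpha)^{K-1}\prod_{i=1}^K(u_i-u_{i-1})\Big/\prod_{i=1}^{K-1}u_i(1-u_i). \tag{22}$$

*For every $\alpha>0$, this rule is the second stage of a solution of (3). Its $K$ is distributed as a sum of independent Bernoulli variables with means $\alpha/(\alpha+m)$, where $m$ ranges over the triangular numbers $0,1,3,6,\ldots$.*

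Thus $K$ is finite but unbounded, and the theorem does not extend to all finite second stages.

To find the total mass of (22), let $\phi(u)$ be this mass when the last point is $u_K=u$. Then $\phi$ is the power series with non-negative coefficients that solves $u(1-u)\phi''=2\alpha\phi$, with $\phi(0)=0$ and $\phi'(0)=1$. Its coefficients satisfy $i(i+1)\phi_{i+1}=2\alpha(\phi_1+\cdots+\phi_i)$. Hence
$$\phi(1)=\prod_{i\ge1}\Big(1+\frac{2\alpha}{i(i+1)}\Big)<\infty,$$
which also gives the distribution of $K$.

For positive numbers $x_i$, let $x_B=\sum_{i\in B}x_i$. Define
$$V(y_1,\ldots,y_l)=\prod_{i<j}\Big(\frac{y_i-y_j}{y_i+y_j}\Big)^2,\qquad h_B=\frac{2^{|B|-1}}{x_B^2}\prod_{i\in B}x_i^2\ \sum_{\text{orderings of }B}\ \prod_{i=1}^{|B|-1}\frac1{S_i(x_B-S_i)},$$
where the $S_i$ are the partial sums in the given ordering. The construction rests on the identity
$$\sum_\pi V\big((x_B)_{B\in\pi}\big)\prod_{B\in\pi}h_B=1, \tag{23}$$
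in which $\pi$ ranges over the partitions of any finite set of indices.

To prove (23), I use the classical formula for reflectionless potentials, which give the solitons of the Korteweg-de Vries equation (Kay and Moses 1956; Miwa, Jimbo, and Date 2000). For finitely many amplitudes $F_b$ and rates $y_b>0$, let
$$\tau(t)=\sum_JV\big((y_b)_{b\in J}\big)\prod_{b\in J}F_be^{-y_bt},$$
where $J$ ranges over all subsets of the indices. Let $\tau_s$ be the same sum with $F_b$ replaced by $F_b(s+y_b)/(s-y_b)$. Then $\psi=e^{st/2}\tau_s/\tau$ satisfies $\psi''+2(\log\tau)''\psi=s^2\psi/4$. After clearing denominators, this is a polynomial identity in the $F_b$.

Temporarily *define* the $h_B$ recursively by (23). Take commuting variables with $z_i^2=0$. For each non-empty $B$, use the rate $x_B$ and the amplitude $h_B\prod_{i\in B}z_i$. By (23), $\log\tau=\sum_iz_ie^{-x_it}$.

Write the coefficient of $\prod_{i\in B}z_i$ in $\tau_s/\tau$ as $\rho_B(s)e^{-x_Bt}$. The differential equation becomes
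$$x_B(s-x_B)\,\rho_B=\sum_{i\in B}2x_i^2\rho_{B\setminus\{i\}},\qquad\rho_\emptyset=1.$$
By the definition of $\tau_s$, the residue of $\rho_B$ at $s=x_B$ is $2x_Bh_B$. Solving the recursion and taking this residue gives the stated formula for $h_B$, which proves (23).

Now take a Poisson process with intensity $\alpha e^{-x}dx/x$ on $(\delta,\infty)$. Group its finitely many points at random, using the terms of (23) as probabilities. Since $V$ depends only on the group totals, the groups are independent given these totals. A group with total $y$ is divided according to (22), conditioned on all fractions exceeding $\delta/y$. Letting $\delta\to0$, the limiting argument of Section 4.1 produces a first stage satisfying (3).

The weight $V$ describing this first stage is a Cauchy determinant. It also appears in the determinantal processes for random strict partitions studied by Petrov (2010).

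## 6 Discussion

The results above delimit how hierarchy can be added to a Dirichlet process without altering its cluster sizes. Divergence in continuous time cannot do it, as three data points already show. With two discrete stages and bounded branching at the second, the freedom is limited to a choice of type and of two integers. In particular, there is no continuous parameter playing the role of the divergence function, other than the times at which the stages occur. Since earlier stages can be combined into one, the same list applies to a bounded last stage of a tree with any finite number of stages.

I have not classified second stages with an unbounded or infinite number of branches. These include the rules $\mathrm{PD}(\alpha/k)$ and the rule of Section 5, and it would be interesting to know whether other soliton equations supply more. A second open question is whether the first stages constructed here can themselves be factored in ways other than through a symmetric Dirichlet distribution.
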